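\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}

\newcommand{\erl}{\texttt{ERL}\xspace}
\newcommand{\rcl}{\texttt{RCL}\xspace}
\newcommand{\opt}{\texttt{OPT}\xspace}
\newcommand{\robust}{\texttt{Robust}\xspace}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\title{A Short Proof of Robustness for Expert-Robustified Learning with Memory Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online optimization with memory costs, an action continues to affect the cost after it has been taken, which makes it risky to follow a machine learning (ML) model. The expert-robustified learning (\erl) algorithm of Li, Yang and Ren controls this risk with a reservation cost, and is $\lambda$-competitive against an arbitrary expert for every $\lambda\geq1$. In this paper, we give a simpler proof of this theorem, for every memory length. We observe that the reservation cost is itself a memory cost: that of the deviation from the expert, padded with zeros. Following the expert leaves the padded sequence unchanged, so only one term of the robustness constraint moves, and the triangle inequality shows that it cannot grow. We also derive the guarantee against the offline optimum without a case distinction. The algorithm and all constants are unchanged.
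\end{abstract}

\section{Introduction}

Many systems must act before they know the future and must also pay for changing course. Data centers pay to switch servers on and off \cite{LWAT}, generators pay to ramp, and robots pay to accelerate. Online optimization with \emph{memory} costs models these situations by charging each action both for its own quality and for its relation to the preceding actions.

An ML model may solve typical instances of such a problem well while offering no worst-case guarantee. The \erl algorithm of Li, Yang and Ren \cite{ERL} supplies one by running an expert algorithm alongside the model. It admits an action only if the cost so far, plus a \emph{reservation cost}, is at most $\lambda$ times the expert's cost plus a slack $B$. The main theorem of \cite{ERL} states that \erl is $\lambda$-competitive against the expert, and hence $\lambda C$-competitive against the offline optimum if the expert is $C$-competitive.

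The content of this theorem is that an admissible action always exists. The proof in \cite[Appendix~B]{ERL} establishes this by calculating with the reservation cost, a double sum whose indices are measured from the current time. All of its summands shift whenever time advances. Thus, the proof has to evaluate the double sum at the expert's action, absorb a leftover term as an extra summand, and shift both indices to recover the previous reservation cost.

In this paper, we remove that calculation. The key idea is to \emph{record the deviation from the expert as a single sequence whose future entries are zero}. The reservation cost is just the remaining memory cost of this sequence. The constraint then has one term for each time step: an excess cost for a step already played, and a reserve for a step still to come. Following the expert writes a zero where there already was one, so the only thing to check is that the current step's reserve covers its excess cost. The first step and the end of the horizon need no separate treatment. Our proofs are self-contained and use no earlier result.

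\section{Related Works}

Expert algorithms for memory costs have a long history. The one relevant here, called \robust in \cite{ERL}, minimizes the hitting cost alone. Zhang et al.\ \cite{ZJLY} proved that it is $\max(2/\alpha,1)$-competitive for $\alpha$-polyhedral costs, and this ratio is tight for the algorithm \cite{ZHJL}. The extension to multi-step memory is due to \cite{ERL}, using a memory structure studied for squared costs in \cite{Shi}. Our proof of that extension uses the same estimates as \cite{ZJLY,ERL}, arranged as a classical exact penalty argument \cite{Burke}.

ML advice can be combined with an expert by switching \cite{ACEPS}, by interpolation \cite{CHW}, or by projection onto a safe set \cite{ERL,RCL,ACRL}. The closest work to ours is \cite{ERL}, which contains the only earlier proof of the theorem that we know. We take from it the algorithm, the reservation cost, and the plan of showing by induction and the triangle inequality that the expert's action stays feasible. Our contribution is the representation that reduces the inductive step to a single term. The later algorithm \rcl \cite{RCL} handles squared nonlinear memory costs and feedback delay, also by induction, with different reservation costs and a ratio strictly above one.

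Finally, certifying an action by a backup plan is standard in model predictive control \cite{MRRS} and predictive safety filters \cite{WZ}, and is also used in safe exploration \cite{Wendl}. Both \cite{ERL} and \cite{RCL} motivate their reservation costs in this way. Our padded sequence is an instance of this idea: it encodes the plan of following the expert from now on, without referring to the expert's unknown future actions.

\section{Formulation for Single-Step Memory Cost}

An input $\bm{s}$ consists of an initial action $x_0$ and contexts $y_1,\ldots,y_T$. At step $t$, the agent sees $y_t$ and commits to $x_t\in\mathcal{X}\subseteq\mathbb{R}^n$. We write costs as functions of a whole sequence $u=(u_\tau)$. The cost of step $t$ is
\begin{equation*}
c_t(u)=f(u_t,y_t)+d_t(u),
\end{equation*}
where $f\geq0$ is the hitting cost and $d_t(u)=\|u_t-u_{t-1}\|$ is the memory cost, for an arbitrary norm. Neither depends on entries after $t$, and $d_t$ is defined for all sequences in $\mathbb{R}^n$. We put $\cost(u_{1:t})=\sum_{\tau=1}^t c_\tau(u)$. An algorithm $\pi$ with actions $x^\pi$ has total cost $\cost(\pi,\bm{s})=\cost(x^\pi_{1:T})$. All algorithms, including the offline optimum \opt, share the initial action.

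\begin{definition}[\bf $\alpha$-polyhedral]
For $\alpha>0$, the function $f(\cdot,y)$ is $\alpha$-polyhedral if it has a minimizer $v\in\mathcal{X}$ with $f(x,y)-f(v,y)\geq\alpha\|x-v\|$ for all $x\in\mathcal{X}$.
\end{definition}

\begin{definition}[\bf Competitive ratio]
An algorithm $A$ is $\lambda$-competitive against $\pi$ with slack $B$ if every input satisfies $\cost(A,\bm{s})\leq\lambda\,\cost(\pi,\bm{s})+B$. We say \emph{strictly} competitive when $B=0$.
\end{definition}

\section{\erl: Robustness by Zero Padding}

\subsection{A Primer on Expert Robustification}

Fix $\lambda\geq1$, $B\geq0$ and an expert online algorithm $\pi$, which follows its own trajectory. Given the earlier actions, call $x_t\in\mathcal{X}$ \emph{feasible} if
\begin{equation}\label{eq:constraint}
\cost(x_{1:t})+G_t\leq\lambda\,\cost(x^\pi_{1:t})+B,
\end{equation}
where the reservation cost is $G_t=\|x_t-x_t^\pi\|$. At each step, \erl plays a feasible action nearest to the one proposed by the ML model.

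As in \cite{ERL}, this description presumes that a nonempty feasible set has a nearest point. That holds, for example, if $\mathcal{X}$ is closed and $f(\cdot,y_t)$ is lower semicontinuous. Our proof applies to every rule for selecting a feasible action.

\begin{theorem}[{\cite[Theorem~IV.1]{ERL}}]\label{thm:single}
For every expert $\pi$, $\lambda\geq1$ and $B\geq0$, the action $x_t^\pi$ is feasible at every step $t$, and \erl is $\lambda$-competitive against $\pi$ with slack $B$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In particular, if $\pi$ is strictly $C$-competitive against \opt, then \erl is $\lambda C$-competitive against \opt with slack $B$.

\subsection{The Padded Deviation}

For $0\leq t\leq T$, define the sequence $e^t$ by
\begin{equation}\label{eq:padded}
e^t_\tau=\begin{cases}x_\tau-x^\pi_\tau,&\tau\leq t,\\ 0,&\tau>t.\end{cases}
\end{equation}
Then $e^0=0$, and choosing $x_t=x_t^\pi$ gives $e^t=e^{t-1}$. Moreover, $G_t=\|0-e^t_t\|=d_{t+1}(e^t)$, so the reservation cost is what the padded deviation pays to return to zero. This description remains exact for longer memory.

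\section{Extension to Multi-Step Memory Cost}

Now let $q\geq1$ and $C_1,\ldots,C_q\in\mathbb{R}^{n\times n}$, let all algorithms share the initial actions $x_{1-q},\ldots,x_0$, and set
\begin{equation}\label{eq:memory}
d_t(u)=\Big\|u_t-\sum_{j=1}^q C_j u_{t-j}\Big\|.
\end{equation}
Since $d_t$ is the norm of a linear function of $u$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
d_t(u)-d_t(v)\leq d_t(u-v).
\end{equation}

\textbf{Expert robustification.}
In this setting, \erl uses the constraint \eqref{eq:constraint} with
\begin{equation}\label{eq:reserve}
G_t=\sum_{k=1}^{\min(q,N-t)}\Big\|\sum_{i=0}^{q-k}C_{k+i}\,(x_{t-i}-x^\pi_{t-i})\Big\|,
\end{equation}
where $N=T$ in \cite[Section~V]{ERL}. We allow any fixed integer $N\geq T$. The single-step rule, which holds a reservation even at step $T$, is then the case $q=1$, $C_1=I$, $N=T+1$. Taking $N=T+q$ gives the untruncated sum used in the calculation of \cite[Appendix~B]{ERL}.

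\textbf{Competitive ratio of \robust.}
The comparison with \opt requires a competitive expert. Recall that \robust plays $\arg\min_{x\in\mathcal{X}}f(x,y_t)$. Put $\beta=\sum_{j=1}^q\|C_j\|$, with the induced matrix norm. The next theorem is proved in Appendix~\ref{app:robust}.

\begin{theorem}[{\cite[Theorem~V.1]{ERL}}]\label{thm:robust}
If every $f(\cdot,y_t)$ is $\alpha$-polyhedral, then \robust is strictly $\rho$-competitive against \opt, where $\rho=\max\big(\frac{1+\beta}{\alpha},1\big)$.
\end{theorem}

\textbf{Competitive ratio of \erl.}
We can now state the main theorem in full. It needs neither convexity nor the polyhedral condition, and its proof in Appendix~\ref{app:main} is independent of Theorem~\ref{thm:robust}.

\begin{theorem}[{\cite[Section~V]{ERL}}]\label{thm:multi}
Consider the memory cost \eqref{eq:memory} and the reservation cost \eqref{eq:reserve}. For every expert $\pi$, $\lambda\geq1$ and $B\geq0$, the action $x_t^\pi$ is feasible at every step $t$, and \erl is $\lambda$-competitive against $\pi$ with slack $B$.
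\end{theorem}

\begin{corollary}[{\cite[Corollaries~IV.1 and~V.1]{ERL}}]\label{cor:opt}
If every $f(\cdot,y_t)$ is $\alpha$-polyhedral and the expert is \robust, then \erl is $\lambda\rho$-competitive against \opt with slack $B$. For the single-step memory cost, $\rho=\max(2/\alpha,1)$.
\end{corollary}

\section{Conclusion}

The reservation cost of \erl is the remaining memory cost of the zero-padded deviation from the expert. Because following the expert does not change this sequence, robustness comes down to comparing one term with its reserve. The multi-step theorem is therefore no harder to prove than the single-step one.

\appendix

We first treat \robust, and then prove the main theorem for all memory lengths at once.

\subsection{Proof of Theorem~\ref{thm:robust}}\label{app:robust}

Write $F(u)=\sum_{t=1}^T f(u_t,y_t)$ and $D(u)=\sum_{t=1}^T d_t(u)$. Let $v$ be the trajectory of \robust, and let $u$ be any trajectory in $\mathcal{X}$ with the same initial actions. Then
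\begin{align*}
D(v)-D(u)\leq D(v-u)&\leq(1+\beta)\sum_{t=1}^T\|v_t-u_t\|\\
&\leq\rho\,\big(F(u)-F(v)\big).
\end{align*}
The first inequality is \eqref{eq:triangle}. The second holds because $v_t-u_t$ vanishes for $t\leq0$, and otherwise occurs in $D(v-u)$ at most once with each of the coefficients $I,-C_1,\ldots,-C_q$. The third is the polyhedral condition, as $1+\beta\leq\rho\alpha$. Thus, $v$ minimizes $\rho F+D$. Since $\rho\geq1$ and $F,D\geq0$,
\begin{align*}
\cost(v_{1:T})&\leq\rho F(v)+D(v)\\
&\leq\rho F(u)+D(u)\leq\rho\,\cost(u_{1:T}).
\end{align*}
This proves the theorem.\hfill$\blacksquare$

\subsection{Proof of Theorems~\ref{thm:single} and~\ref{thm:multi} and Corollary~\ref{cor:opt}}\label{app:main}

Substitute the padded deviation \eqref{eq:padded} into \eqref{eq:memory} at time $t+k$, where $k\geq1$. Only the lags $j=k+i$ with $i\geq0$ survive, so $d_{t+k}(e^t)$ is the $k$-th norm in \eqref{eq:reserve} if $k\leq q$, and is zero otherwise. Hence the constraint \eqref{eq:constraint} reads
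\begin{equation}\label{eq:terms}
\sum_{\tau=1}^{t}\big[c_\tau(x)-\lambda c_\tau(x^\pi)\big]+\sum_{\tau=t+1}^{N}d_\tau(e^t)\leq B.
\end{equation}

For $t=0$, this says $0\leq B$. Suppose that it holds at step $t-1<T$, and try $x_t=x_t^\pi$. Then $e^t=e^{t-1}$, so each of the $N$ terms keeps its value except the $t$-th, which does not grow:
\begin{equation*}
c_t(x)-\lambda c_t(x^\pi)\leq d_t(x)-d_t(x^\pi)\leq d_t(e^t)=d_t(e^{t-1}).
\end{equation*}
The first inequality holds because $\lambda c_t(x^\pi)\geq c_t(x^\pi)$ and the two hitting costs agree, and the second is \eqref{eq:triangle}. So $x_t^\pi$ is feasible, and whichever feasible action is played, \eqref{eq:terms} holds at step $t$. At $t=T$, dropping the nonnegative second sum proves Theorem~\ref{thm:multi}.\hfill$\blacksquare$

\smallskip
Theorem~\ref{thm:single} is the case $q=1$, $C_1=I$, $N=T+1$. Corollary~\ref{cor:opt} follows by bounding the expert's cost with Theorem~\ref{thm:robust}, where $\beta=1$ in the single-step case.

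\end{document}
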